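# Minimax Early Stopping for Non-Uniform Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every available label is noisy, a checkpoint must be chosen without observing its clean accuracy. Toner and Storkey showed that, under class-conditional noise, choosing by noisy accuracy costs at most a constant multiple of $R_*$, the clean risk of the best checkpoint. We determine the least cost that any rule can achieve when the noise is asymmetric, instance-dependent and unknown. For every convex, totally bounded family of well-conditioned, class-preserving noise models, under an overlap condition, the minimax regret equals an explicit modulus up to constant factors. It is attained by 'Cautious Early Stopping' (CES), which with high probability is no worse than choosing by noisy accuracy. When the noise is $s$-Hölder in $d$ covariates, the minimax regret has order $R_*^{1+s/(s+d)}$, and the sampling error decays at the parametric rate in every dimension. For class-conditional noise we also find the exact leading term, $R_*^2/(2\pi)$, where $\pi$ is the probability of the rarest class.

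## 1 Introduction

### 1.1 Context and Problem Statement

A network trained on mislabelled data eventually fits the mistakes, so the epoch at which training stops matters. Toner and Storkey (2024) studied **Noisy Early Stopping** (NES), which keeps the checkpoint $h$ with the least noisy validation error. NES is exact under uniform symmetric noise. Their main bound (Theorem C.3 of that paper) treats asymmetric noise. It assumes separable data, an unlimited validation set, and a constant transition matrix whose columns are permutations of one another. It states that

$$R(h)-R_*\le \big(R^\eta(h)-\eta\big)\Big(\frac1\gamma-\frac1\Gamma\Big).\tag{1}$$

Here $R$ and $R^\eta$ are the clean and noisy risks and $\eta$ is the noise rate. The numbers $\gamma$ and $\Gamma$ are the least and greatest gaps between a diagonal entry and another entry of its column.

With $\kappa=\Gamma/\gamma$, the right side of (1) lies between $(1-1/\kappa)R_*$ and $(\kappa-1)R_*$. NES can really lose a fixed fraction of $R_*$ (Appendix A.6), so improving the order of (1) requires a different rule. We ask how much better a rule can do with the same noisy validation set, and whether the noise needs to be the same at every input.

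**Scope.** We study worst-case selection from a finite set of classifiers. The paper is theoretical and reports no experiments.

**Contributions.** Our main result replaces the linear bound (1) by the minimax regret for a general family of non-uniform noise models. Neither separability nor the permutation hypothesis is needed. We assume instead that the noise is invertible and that no class is too rare. The result shows which families allow exact selection, and that every exponent between $1$ and $2$ occurs. In the class-conditional case we also determine the optimal constant.

### 1.2 Paper Outline

Section 2 gives the setting and defines CES. Section 3 reviews earlier work. Section 4 presents the results as five facts, and Section 5 discusses limitations. Formal statements and proofs are in Appendix A.

## 2 Background

### 2.1 Notation and Terminology

**Classifiers.** The input is $X$. The clean and noisy labels $Y,\widetilde Y$ lie in $\{1,\dots,c\}$. The data are *separable* if $Y$ is a function of $X$. The checkpoints form a set $\mathcal Q$ of at most $N$ classifiers, independent of a validation set of $n$ i.i.d. copies of $(X,\widetilde Y)$. Validation averages are written $\widehat{\mathbb E}$ and $\widehat{\mathbb P}$.

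**Risk and Regret.** Put $R(f)=\mathbb P(f(X)\ne Y)$ and $R^\eta(f)=\mathbb P(f(X)\neq\widetilde Y)$. Let $f_*$ minimise $R$ over $\mathcal Q$, and put $R_*=R(f_*)$. The *regret* of $f$ is $R(f)-R_*$.

**Label Noise.** The noise may depend on an observed covariate $Z=z(X)$ with law $\nu$, such as image resolution or a difficulty score:
$$\mathbb P(\widetilde Y=i\mid X,Y=y)=T_{iy}(Z).$$
The function $T$ is an unknown member of a known family $\mathcal T$. The noise is *uniform*, or class-conditional, if $T$ is constant.

**Matrices.** We write $e_y$ for a coordinate vector and $\|A\|$ for the largest $\ell_1$ norm of a column of $A$. For real $\lambda$, put $S_\lambda=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top/c$. When $0<\lambda\le1$ this is the matrix of symmetric noise. We call $\mathcal T$ *totally bounded* if it has a finite $\delta$-net for the distance $\sup_z\|T(z)-T'(z)\|$ for every $\delta>0$.

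### 2.2 Main Proposal: Cautious Early Stopping

CES uses the NES checkpoint as a rough substitute for the clean labels and discards noise models that fit it badly. It changes checkpoint only if every remaining model predicts an improvement.

For $T'\in\mathcal T$ and a *test* $\psi$, meaning a function of $z$ with values in $[-1,1]^{c\times c}$, define
$$\widehat m(\psi,T')=\widehat{\mathbb E}\,\big\langle\psi(Z)e_{h(X)},\;e_{\widetilde Y}-T'(Z)e_{h(X)}\big\rangle,$$
$$\widehat\Delta_{T'}(f,g)=\widehat{\mathbb E}\,\big[(e_{g(X)}-e_{f(X)})^\top T'(Z)^{-1}e_{\widetilde Y}\big].$$
Their population versions are $m$ and $\Delta_{T'}$. For the true model, $\Delta_T(f,g)=R(f)-R(g)$.

> **Algorithm 1: Cautious Early Stopping**
>
> **Require:** a finite set of tests $\Psi$, a budget $\varepsilon$ intended to bound $R(h)$, and tolerances $\xi,\sigma>0$.
>
> 1. Let $h\in\mathcal Q$ minimise the noisy validation error.
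> 2. Call $T'\in\mathcal T$ *plausible* if $|\widehat m(\psi,T')|\le2\varepsilon+\xi$ for all $\psi\in\Psi$. If no model is plausible, return $h$.
> 3. Let $g\in\mathcal Q$ minimise $V(f)=\sup_{T'\text{ plausible}}\widehat\Delta_{T'}(f,h)$.
> 4. Return $\hat f=g$ if $V(g)\le-\sigma$, and $\hat f=h$ otherwise.

### 2.3 Assumptions and Problem Statement

The first two assumptions apply to every member of $\mathcal T$ and every $z$.

- **(A1) Class preservation.** $0<\gamma\le T_{yy}(z)-T_{ky}(z)\le\Gamma$ whenever $k\ne y$.
- **(A2) Invertibility.** $\|T(z)^{-1}\|\le\beta$. Necessarily $\beta\ge1$.
- **(A3) Overlap.** $\mathbb P(Y=y\mid Z)\ge\pi>0$ for every $y$.

For example, the matrices with all diagonal entries at least $1-\bar\eta>1/2$ form a convex set satisfying (A1) and (A2), with $\beta=1/\gamma=1/(1-2\bar\eta)$. For uniform noise we can take $Z$ constant, so that (A3) only bounds the class probabilities.

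With $\eta=\mathbb P(\widetilde Y\ne Y)$ we have $R^\eta(f)-\eta=\mathbb E[T_{YY}(Z)-T_{f(X)Y}(Z)]$. Hence
$$\gamma R(f)\le R^\eta(f)-\eta\le\Gamma R(f).\tag{2}$$
Thus, with unlimited validation data, $R(h)\le\kappa R_*$. If $\eta$ is known, $(R^\eta(h)-\eta)/\gamma$ is an observable valid budget, and it is also at most $\kappa R_*$.

**Problem Statement:** Fix $\mathcal T,\nu,\pi$ and $N\ge2$. Consider all instances with these parameters and with $R_*\le\varepsilon$. Let $\mathfrak r(\varepsilon)$ be the infimum of the numbers $x$ for which some rule, at some sample size $n$, has regret at most $x$ with probability at least $2/3$ on every instance. Rules may be randomised and may know the classifiers and the law of $X$. We wish to determine $\mathfrak r(\varepsilon)$.

## 3 Related Work

**Noisy and Clean Risk.** The closest work is Toner and Storkey (2024). Besides (1), they prove that only uniform symmetric noise makes NES exact on all instances. Chen et al. (2021) had obtained the left inequality of (2) for uniform noise. For instance-dependent noise, Cannings et al. (2020) and Zhu et al. (2024) control clean excess risk through noisy excess risk. These comparisons are made against the Bayes classifier, so they give linear regret bounds when every checkpoint is imperfect.

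**Correction-Based Methods.** The statistic $\widehat\Delta_{T'}$ is the backward correction of Natarajan et al. (2013) and Patrini et al. (2017). Estimating $T$ from sets on which one class predominates is an established idea. De Juan et al. (2026) give finite-sample guarantees for it under uniform noise. Xia et al. (2020) propose a finite-dimensional model of non-uniform noise. Our rule for uniform noise borrows the maximal denoising principle of Blanchard et al. (2016). It also uses a cancellation of $T$ of the kind exploited by Xu et al. (2019).

**Partial Identification.** Bakshi and Maity (2023) show that unknown noise rates generally prevent identification of the Bayes classifier. Molinari (2008) works with the set of all misclassification matrices compatible with the data. Maximising worst-case improvement over a baseline is a principle from safe policy improvement (Petrik et al., 2016; Kallus and Zhou, 2018).

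**Minimax Tools.** We use a two-point modulus in the manner of Donoho and Liu (1991), and tests in the manner of Yatracos (1985). The balance between smoothing bias and contamination behind Fact 4 also appears in robust density estimation (Liu and Gao, 2019). We know of no published determination of $\mathfrak r(\varepsilon)$ for general non-uniform families, or of the constant in Fact 5.

## 4 The Minimax Regret of Early Stopping

### 4.1 General Label Noise

**Fact 1:** If the budget is valid, then with high probability the checkpoint returned by CES has clean risk no greater than that returned by NES. CES therefore inherits every guarantee for NES, including (1).

Suppose the noise is $T$ and we correct for $T'$. The labels then behave as though corrupted by the *relative noise* $G(z)=T'(z)^{-1}T(z)$. This preserves the ranking of classifiers when $G$ is uniform and symmetric. Our modulus measures how far $G$ can be from that case on a small set.

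**Definition 4.1.** Put $\lambda(G)=(\mathbb E\operatorname{tr}G(Z)-1)/(c-1)$, so that $S_{\lambda(G)}$ has the same mean trace as $G$. Define
$$\omega(\varepsilon)=\sup\ \mathbb E\big[a(Z)\,\|G(Z)-S_{\lambda(G)}\|\big].$$
The supremum is over $G=T'^{-1}T$ with $T,T'\in\mathcal T$ and $\mathbb E\|G(Z)-I\|\le\varepsilon$, and over functions $0\le a\le1$ with $\mathbb E\,a(Z)\le\varepsilon$.

**Fact 2 (Main Theorem):** Let $\mathcal T$ be convex and totally bounded, and let (A1)–(A3) hold with $\pi\le1/(2c)$. For $0<\varepsilon\le\pi/(28\kappa\beta)$,
$$\frac{\omega(\varepsilon)}{2^{12}\beta c^4}\;\le\;\mathfrak r(\varepsilon)\;\le\;2\Big(\frac{14\kappa\beta}{\pi}\Big)^2\omega(\varepsilon).$$
CES attains the upper bound. The lower bound holds already for two classifiers and separable data.

### 4.2 Particular Noise Models

**Fact 3:** In the setting of Fact 2, regret can be driven to zero if and only if there is a fixed $T_0$ such that every member of $\mathcal T$ has the form $T_0(z)S_\lambda$ almost surely. For families whose entries lie in a finite-dimensional space of bounded functions, $\mathfrak r(\varepsilon)=O(\varepsilon^2)$. At the other extreme, knowing only that the noise rate is monotone in one uniformly distributed covariate leaves a regret of order $\varepsilon$.

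The first statement extends Toner and Storkey's characterisation of exactness from NES to all rules.

**Fact 4:** Let $Z$ have a density on $[0,1]^d$ bounded above and away from zero, and let the noise be $s$-Hölder in $Z$. If $R_*\le\varepsilon$, CES can be tuned so that, with probability at least $1-\alpha$, its regret is
$$O\Big(\varepsilon^{1+\frac{s}{s+d}}+\sqrt{\frac{\varepsilon\log(N/\alpha)}{n}}+\frac{\log(N/\alpha)}n\Big).$$
No rule improves the order of the first term, at any sample size. This remains true if the noise is known to be symmetric at every input.

**Example: One Covariate.** Suppose that annotators confuse classes at rates which are unknown Lipschitz functions of image resolution. NES can lose a constant multiple of $R_*$. CES loses $O(R_*^{3/2})$, and this is optimal.

**Fact 5:** Let the noise be uniform, let $\pi=\min_y\mathbb P(Y=y)$, and suppose $\kappa R_*\le\pi/100$. A rule with no tuning parameters has large-sample regret at most
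$$\frac{R_*^2}{2\pi}+O\Big(\frac{\kappa^3R_*^3}{\pi^2}\Big),$$
with an absolute implied constant. For every $c$, the constant $1/2$ is the smallest that can be guaranteed with high probability. The leading term does not depend on the amount or pattern of the noise.

## 5 Conclusion

### 5.1 Summary

The regret of NES depends on how far the noise is from being uniform and symmetric. The regret of the best rule depends on the same feature of the relative noise between two nearly indistinguishable models. That quantity is of smaller order whenever the noise varies smoothly.

### 5.2 Limitations and Future Directions

**Small Risk.** The improvement in order concerns the regime in which $R_*$ is small compared with $\pi$ and the noise is invertible. Appendix A.6 shows that neither restriction can simply be dropped. The constants in Fact 2 are not optimised.

**Computation.** We do not claim that Step 3 of CES is efficient for every family. The rule of Fact 5 needs only the confusion matrices and one matrix inversion.

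**Neural Networks.** Our results hold for arbitrary checkpoints. They do not explain why unmodified NES performs so well on the trajectories of neural networks.

## A Theoretical Proofs

Given a failure probability $\alpha\in(0,1)$ and a budget $\varepsilon$, we always set
$$\Lambda=\log(8N^2/\alpha),\qquad \tau=2\beta^2\Lambda/n,\qquad\sigma=2\sqrt{\tau\varepsilon}+2\tau .$$
We use Bernstein's inequality in the following form. If $|W|\le b$ and $\mathbb EW^2\le b^2v$, then with probability at least $1-2e^{-t}$,
$$|\widehat{\mathbb E}W-\mathbb EW|\le b\big(\sqrt{2vt/n}+2t/n\big).$$

### A.1 Fact 1

The summand of $\widehat\Delta_T(f,g)$ is bounded by $\beta$ and vanishes where $f=g$. Also $\mathbb P(f\ne g)\le R(f)+R(g)$. Hence, with probability at least $1-\alpha/4$,
$$\big|\widehat\Delta_T(f,g)-R(f)+R(g)\big|\le\sqrt{\tau(R(f)+R(g))}+\tau\quad\text{for all }f,g\in\mathcal Q.\tag{3}$$
For every test,
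$$|m(\psi,T)|=\big|\mathbb E\langle\psi e_h,\,T(e_Y-e_h)\rangle\big|\le2R(h).\tag{4}$$

**Lemma A.1.** *Suppose that $R(h)\le\varepsilon$, that $T$ is plausible, and that (3) holds. Then $R(\hat f)\le R(h)$, and some plausible $T'$ satisfies $\widehat\Delta_{T'}(\hat f,f_*)\le2\sigma$.*

*Proof.* If $R(f)=R(h)+x$ with $x\ge0$, then
$$V(f)\ge\widehat\Delta_T(f,h)\ge x-\sqrt{\tau x}-\sqrt{2\tau\varepsilon}-\tau\ge-\sqrt{2\tau\varepsilon}-\tfrac54\tau>-\sigma.$$
So CES never switches to such an $f$.

Since $V(h)=0$, both outcomes of Step 4 give $V(\hat f)\le V(f_*)+\sigma$. Choose a plausible $T'$ with $\widehat\Delta_{T'}(f_*,h)\ge V(f_*)-\sigma$. Then
$$\widehat\Delta_{T'}(\hat f,f_*)=\widehat\Delta_{T'}(\hat f,h)-\widehat\Delta_{T'}(f_*,h)\le V(\hat f)-V(f_*)+\sigma\le2\sigma.\qquad\square$$

Take $\xi\ge\sqrt{8\log(4N|\Psi|/\alpha)/n}$. Hoeffding's inequality, with a union bound over the tests and the possible values of $h$, gives $|\widehat m(\psi,T)-m(\psi,T)|\le\xi$ with probability at least $1-\alpha/2$. By (4), $T$ is then plausible whenever $R(h)\le\varepsilon$. Fact 1 follows.

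### A.2 Fact 2

The columns of $G-I=T'^{-1}(T-T')$ sum to zero. Each diagonal entry is therefore at most $\|G-I\|/2$ in absolute value. This gives
$$|\lambda(G)-1|\le\mathbb E\|G-I\|,\qquad\|S_{\lambda(G)}-I\|\le2\,\mathbb E\|G-I\|,\tag{5}$$
and we also have
$$\|T-T'\|\le\|G-I\|\le\beta\|T-T'\|.\tag{6}$$

If $\mathcal T$ is convex, we may *shrink* $G$ by replacing $T$ with $T'+\theta(T-T')$, where $0<\theta\le1$. This multiplies both $G-I$ and $G-S_{\lambda(G)}$ by $\theta$. Scaling $a$ by the same factor shows that
$$\omega(t\varepsilon)\le t^2\omega(\varepsilon)\qquad(t\ge1).\tag{7}$$

**Theorem A.2 (Upper bound).** *Assume (A2) and (A3), and let $\mathcal T$ be totally bounded. Let $\varepsilon'=7\beta\varepsilon/\pi\le1/2$ and $\zeta>0$. There are $\Psi$, $\xi$ and $n_0$, depending only on $\mathcal T,\beta,N,\varepsilon,\alpha,\zeta$, such that the following holds with probability at least $1-\alpha$ when $n\ge n_0$. If $R(h)\le\varepsilon$, then*
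$$R(\hat f)\le\min\{R(h),\ R_*+2\omega(\varepsilon')+\zeta\}.$$

*Proof.* Let $\xi=\delta=\min\{\varepsilon/7,\zeta/4\}$ and take a finite $\delta$-net of $\mathcal T$. Let $\Psi$ consist of the entrywise signs of differences of net elements.

The summands of $\widehat m$ and $\widehat\Delta_{T'}$ are bounded. They are also Lipschitz in $T'$, because $\|T_1^{-1}-T_2^{-1}\|\le\beta^2\|T_1-T_2\|$. Apply Hoeffding's inequality on a sufficiently fine net. For $n\ge n_0$, with probability at least $1-\alpha/2$, these statistics are within $\delta$ of their means for all tests, classifiers and $T'\in\mathcal T$. We work on this event together with (3).

By (4), $T$ is plausible. Lemma A.1 gives $R(\hat f)\le R(h)$ and supplies a plausible $T'$. For every test,
$$\mathbb E\langle\psi e_h,(T-T')e_h\rangle=m(\psi,T')-m(\psi,T)\le4\varepsilon+2\delta.$$
Choose the test formed from net neighbours of $T$ and $T'$. The integrand is then at least $\|(T-T')e_h\|_1-4\delta$. Since $\mathbb P(h\ne Y)\le\varepsilon$ and $\|T-T'\|\le2$, assumption (A3) gives
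$$\pi\,\mathbb E\|T-T'\|\le\mathbb E\|(T-T')e_Y\|_1\le6\varepsilon+6\delta\le7\varepsilon.$$
Put $G=T'^{-1}T$ and $\lambda=\lambda(G)$. By (5) and (6), $\mathbb E\|G-I\|\le\varepsilon'$ and $\lambda\ge1/2$.

Conditioning on $(X,Y)$ yields
$$\Delta_{T'}(\hat f,f_*)=\mathbb E\big[(e_{f_*}-e_{\hat f})^\top Ge_Y\big]=\lambda\big(R(\hat f)-R_*\big)+\mathbb E\big[(e_{f_*}-e_{\hat f})^\top(G-S_\lambda)e_Y\big].$$
The last term is at most $\mathbb E[a\|G-S_\lambda\|]$ in absolute value, where $a(Z)=\mathbb P(\hat f\ne f_*\mid Z)$. Both classifiers have risk at most $\varepsilon$, so $\mathbb Ea\le2\varepsilon\le\varepsilon'$. Therefore
$$\tfrac12\big(R(\hat f)-R_*\big)\le\omega(\varepsilon')+2\sigma+\delta.$$
Increase $n_0$ until $\sigma\le\zeta/8$. $\square$

Our lower bounds share one device. A *world* consists of a conditional label distribution $p(X^\circ)$ and a noise model, where $X^\circ$ has a fixed law and determines $Z$.

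**Lemma A.3.** *Suppose two worlds satisfy $T^1(Z)p^1(X^\circ)=T^2(Z)p^2(X^\circ)$. Let $f,g$ be functions of $X^\circ$ which the worlds rank in opposite orders, each by a margin of at least $x$. For every $n$, every $\zeta>0$ and every rule, there is a separable instance on which the rule has regret at least $x$ with probability at least $1/2-\zeta$. Its noise model and its law of $(X^\circ,Y)$ are those of one of the two worlds.*

*Proof.* Let $X=(X^\circ,U)$, with $U$ independent and uniform on $[0,1)$. Fix an integer $M\ge n^2/\zeta$ and seeds $u_0,\dots,u_{M-1}\in[0,1)$. In world $j$, let $Y$ be the quantile of $p^j(X^\circ)$ at level
$$(MU+u_{\lfloor MU\rfloor})\bmod1.$$
For every choice of seeds this level is uniform and independent of $X^\circ$. The instance is thus separable and has the required law.

Now draw the seeds independently and uniformly. With probability at least $1-n^2/M$, the validation inputs have distinct values of $\lfloor MU\rfloor$. Given any such inputs, the noisy labels are independent with laws $T^jp^j$, which do not depend on $j$. The rule's two probabilities of choosing the worse classifier therefore sum to at least $1-\zeta$. Some world and some choice of seeds give the claim. $\square$

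**Theorem A.4 (Lower bound).** *Let $\mathcal T$ be convex and satisfy (A2), and let $0<\varepsilon\le1$. For every $n$, $\zeta>0$ and rule, there is a separable instance with $Z\sim\nu$, noise in $\mathcal T$, overlap $1/(2c)$ and two classifiers of risk at most $\varepsilon$, on which the regret is at least $\omega(\varepsilon)/(2^{12}\beta c^4)$ with probability at least $1/2-\zeta$.*

*Proof.* Assume $\omega(\varepsilon)>0$. Take a relative noise and a weight $a^\circ$ attaining at least $\omega(\varepsilon)/2$ in Definition 4.1. Shrink by $\theta=1/(16\beta c^2)$ and call the result $G=T'^{-1}T$. Put $\lambda=\lambda(G)$ and $A=G-S_\lambda$. By (5) and (6),
$$\|G-I\|\le\frac1{8c^2},\qquad\mathbb E\|G-I\|\le\theta\varepsilon,\qquad|\lambda-1|\le\frac1{32},\qquad\|A\|\le\frac3{32}.$$
Moreover $\mathbb E[a^\circ\|A\|]\ge\theta\omega(\varepsilon)/2$.

**The worlds.** Let $q=\mathbf 1/c$, and put
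$$t(z)=c\|G(z)-I\|\le\frac1{8c},\qquad p_y=(1-t)e_y+tq.$$
Every entry of $p_y$ is at least $\|G-I\|$, so $Gp_y$ is also a probability vector.

Let $X^\circ=(Z,Y^\circ,K,W)$. Here $(Y^\circ,K)$ is a uniform ordered pair of distinct classes and $W$ is uniform on $[0,1]$. The pair, $W$ and $Z$ are independent. World 1 has label law $p_{Y^\circ}$ and noise $T$. World 2 has label law $Gp_{Y^\circ}$ and noise $T'$. The noisy laws agree because $T=T'G$. The class probabilities given $Z$ are $q$ and $Gq$, whose entries are at least $1/(2c)$.

**The cost of an error.** Where $Y^\circ=y$, predicting $k\neq y$ instead of $y$ costs $1-t$ in World 1. In World 2 it costs $\lambda(1-t)+D_{yk}$, where
$$D_{yk}=(e_y-e_k)^\top Ap_y=(1-t)(A_{yy}-A_{ky})+t(e_y-e_k)^\top Aq.$$
The columns of $A$ sum to zero, so every entry of $A$ is at most $2\max_{y\ne k}|A_{yy}-A_{ky}|$ in absolute value. It follows that
$$\|A\|\ge\max_{y\ne k}|D_{yk}|\ge\Big(\frac{1-t}{2c}-t\Big)\|A\|\ge\frac{\|A\|}{4c},\qquad\sum_{y\ne k}D_{yk}=c(1-t)\operatorname{tr}A.\tag{8}$$
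Let $(y(z),k(z))$ be the first pair maximising $|D_{yk}(z)|$, and write $D(z)$ for its signed value. Let $a$ equal $a^\circ/4$ on whichever of $\{D>0\}$ and $\{D<0\}$ contributes more to $\mathbb E[a^\circ|D|]$, and zero elsewhere. Define
$$F=\mathbb E[a(1-t)]/c,\qquad x=\mathbb E[aD]/c,\qquad b=F+x/(2\lambda).$$
Then $|x|\ge\theta\omega(\varepsilon)/(64c^2)$. Also $|x|\le F/10$ and $F\le\varepsilon/8$, so $0\le b\le\varepsilon/4$.

**The classifiers.** Let $f$ predict $k(Z)$ when $Y^\circ=y(Z)$ and $W\le a(Z)$. Let $g$ predict $K$ when $W\le b/(1-t(Z))$. Otherwise each predicts $Y^\circ$. Their risks exceed that of the classifier $Y^\circ$ by the following amounts.

| | World 1 | World 2 |
|---|---|---|
| $f$ | $F$ | $\lambda F+x$ |
| $g$ | $b$ | $\lambda b$ |

The last entry uses (8) and $\mathbb E\operatorname{tr}A=0$. The classifier $Y^\circ$ has risk at most $(c+1)\theta\varepsilon\le\varepsilon/8$ in both worlds, so all four risks are at most $\varepsilon$.

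Finally, $R(f)-R(g)$ equals $-x/(2\lambda)$ in World 1 and $x/2$ in World 2. These have opposite signs and size at least $|x|/4\ge\omega(\varepsilon)/(2^{12}\beta c^4)$. Apply Lemma A.3. $\square$

To deduce Fact 2, suppose $R_*\le\varepsilon$. By (2) and Hoeffding's inequality, $R(h)\le2\kappa\varepsilon$ with probability tending to one, uniformly over instances. Theorem A.2 with budget $2\kappa\varepsilon$, followed by (7), gives the upper bound. Theorem A.4 gives the lower bound.

### A.3 Fact 3

**Exact selection.** If all members have the form $T_0S_\lambda$, every relative noise equals some $S_{\lambda/\lambda'}$, and $\omega=0$. Otherwise, some relative noise $G$ differs from $S_{\lambda(G)}$ with positive probability. Shrinking it and taking $a\equiv\varepsilon$ gives $\omega(\varepsilon)>0$. Apply Fact 2.

**Finite dimension.** The $L^1(\nu)$ and $L^\infty(\nu)$ norms are equivalent on a finite-dimensional space of bounded functions. By (5) and (6), every $G$ admissible in Definition 4.1 has $\|G-S_{\lambda(G)}\|=O(\varepsilon)$ almost surely. Hence $\omega(\varepsilon)=O(\varepsilon^2)$.

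**Monotone noise.** Let $Z$ be uniform on $[0,1]$. Fix matrices $T_0\ne T_1$ whose segment satisfies (A1) and (A2). Let $\mathcal T$ consist of all $T_0+b(z)(T_1-T_0)$ with $b:[0,1]\to[0,1]$ nondecreasing. Put $J=T_0^{-1}T_1-I$ and $l=\varepsilon/(2+\|J\|)$.

Two unit step functions whose jumps are $l$ apart give $G-I=J$ between the jumps and $G=I$ elsewhere. Taking $a$ to be the indicator of that interval, (5) gives $\omega(\varepsilon)\ge l(\|J\|-2\varepsilon)$. Theorem A.4, which does not require total boundedness, gives a linear lower bound. NES gives the linear upper bound.

### A.4 Fact 4

Call a function on $[0,1]^d$ *$(s,L)$-Hölder* if it meets two conditions, with $\ell=\lceil s\rceil-1$. Its partial derivatives of orders $1,\dots,\ell$ are bounded by $L$. Those of order $\ell$ are Hölder with exponent $s-\ell$ and constant $L$.

In this section $Z$ has a density bounded above and away from zero. Implied constants may depend on these bounds and on $s,d,L,c,\beta,\pi$.

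**Lemma A.5.** *Let $B\subseteq[0,1]^d$ be a cube with side $w$ and corner $z_B$. Let $\chi_j$ range over the monomials of degree at most $\ell$ in $(z-z_B)/w$, set to zero outside $B$. Suppose that a measure $\mu$ has $\mu(B)\lesssim w^d$, and that the Gram matrix $(\int\chi_j\chi_{j'}d\mu)$ has least eigenvalue $\gtrsim w^d$. Then every $(s,2L)$-Hölder function $\varphi$ satisfies*
$$\sup_B|\varphi|\lesssim w^s+w^{-d}\max_j\Big|\int\chi_j\varphi\,d\mu\Big|.$$

*Proof.* By Taylor's theorem, $\varphi=\sum_jv_j\chi_j+O(w^s)$ on $B$. The Gram matrix maps $v$ to $(\int\chi_j\varphi\,d\mu)_j+O(w^{s+d})$. Inverting it bounds $v$. $\square$

**Theorem A.6.** *Assume (A2) and (A3), and let all entries of all members of $\mathcal T$ be $(s,L)$-Hölder. For every $n$ and $\varepsilon\in(0,1]$, there are $\Psi$ and $\xi$ such that the following holds with probability at least $1-\alpha$. If $R(h)\le\varepsilon$, then $R(\hat f)\le R(h)$ and*
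$$R(\hat f)-R_*\lesssim\varepsilon^{1+s/(s+d)}+\sqrt{\varepsilon\Lambda/n}.$$

*Proof.* Partition $[0,1]^d$ into cubes of side $w=1/\lceil\varepsilon^{-1/(s+d)}\rceil$, so that $w^{s+d}\asymp\varepsilon$. Let $\Psi$ contain $\chi_je_ie_y^\top$ for every cube and all $j,i,y$. Put
$$\Lambda'=\Lambda+\log(1/w),\qquad\xi=C\big(\sqrt{w^d\Lambda'/n}+\Lambda'/n\big).$$
For a large enough constant $C$, Bernstein's inequality and a union bound show that the following hold together with probability at least $1-\alpha$:

- inequality (3);
- $\widehat{\mathbb P}(f\ne g)\lesssim\mathbb P(f\ne g)+\Lambda/n$ for all $f,g\in\mathcal Q$;
- for every cube, all indices and all $f\in\mathcal Q$, the averages of $\chi_j1_{f=y}(1_{\widetilde Y=i}-T_{iy})$ and $\chi_j\chi_{j'}1_{f=y}$ are within $\xi$ of their means.

By (4), $T$ is plausible. Lemma A.1 gives $R(\hat f)\le R(h)$ and supplies $T'$. If $\varepsilon\le\tau$, the regret is at most $\varepsilon\le\sqrt{\varepsilon\tau}$ and we are done. Assume $\varepsilon>\tau$.

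Fix a cube $B$ and an entry $\varphi=(T-T')_{iy}$. Let $\mu=\widehat{\mathbb P}(h=y,\,Z\in\cdot)$. Since both models are plausible,
$$\Big|\int\chi_j\varphi\,d\mu\Big|\le4\varepsilon+2\xi.$$
By (A3), the Gram matrix under $\mathbb P(Y=y,\,Z\in\cdot)$ has all eigenvalues of order $w^d$. The Gram matrix under $\mu$ differs from it by at most $\varepsilon+\xi$ in each entry, and $\mu(B)$ is one of these entries. If $(\varepsilon+\xi)/w^d$ is below a small constant, Lemma A.5 therefore gives
$$\sup_B|\varphi|\lesssim w^s+(\varepsilon+\xi)/w^d.$$
Otherwise the same bound follows from $|\varphi|\le1$.

The quantity $w^s\log(1/w)$ is bounded, so $\Lambda'/w^d\lesssim\Lambda/\varepsilon$. Together with $\varepsilon>\tau$, this yields
$$\sup_z\|T-T'\|\lesssim w^s+\sqrt{\Lambda/(n\varepsilon)}.$$
Finally,
$$\widehat\Delta_T(\hat f,f_*)\le2\sigma+\beta^2\sup_z\|T-T'\|\;\widehat{\mathbb P}(\hat f\ne f_*)\lesssim\varepsilon w^s+\sqrt{\varepsilon\Lambda/n}.$$
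Inequality (3) converts this into the claimed regret bound. $\square$

**The budget.** Under (A1), inequality (2) and Bernstein's inequality give, with probability at least $1-\alpha$,
$$\gamma R(h)-\Gamma R_*\le\sqrt{4R(h)\Lambda/n}+2\Lambda/n.$$
Hence $R(h)\le2\kappa R_*+8\Lambda/(\gamma^2n)$. If $R_*\le\varepsilon$, use the budget $\min\{1,\,2\kappa\varepsilon+8\Lambda/(\gamma^2n)\}$ and halve $\alpha$. This gives the upper bound of Fact 4, with a constant that also depends on $\gamma$.

**Proposition A.7.** *Let $\mathcal K$ be a convex set of at least two transition matrices satisfying (A1) and (A2). Let $\mathcal T$ be all maps into $\mathcal K$ with $(s,L)$-Hölder entries, where $L>0$. Then $\omega(\varepsilon)\asymp\varepsilon^{1+s/(s+d)}$ as $\varepsilon\to0$, with constants also depending on $\mathcal K$.*

*Proof.* Put $w=\varepsilon^{1/(s+d)}$. For an admissible $G$, Lemma A.5 with $\mu=\nu$ and (6) give $\sup_z\|G-I\|\lesssim w^s+\varepsilon/w^d=2w^s$. With (5), this proves the upper bound.

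For the lower bound, take distinct $T_0,T_1\in\mathcal K$ and put $J=T_0^{-1}T_1-I$. Let $0\le b_0\le1$ be smooth, supported in the unit ball, and equal to one on the ball of radius $1/2$. With $z_0$ the centre of the cube, set
$$b(z)=c_0w^sb_0((z-z_0)/w),\qquad T'\equiv T_0,\qquad T=T_0+b\,(T_1-T_0).$$
For a small constant $c_0$, we have $T\in\mathcal T$ and $\mathbb E\|G-I\|=\|J\|\,\mathbb Eb\le\varepsilon$. The ball on which $b=c_0w^s$ has mass of order $w^d$, which exceeds $\varepsilon$ when $\varepsilon$ is small. Support $a$ there with $\mathbb Ea=\varepsilon$. By (5),
$$\omega(\varepsilon)\ge\varepsilon\big(c_0w^s\|J\|-2\varepsilon\big)\gtrsim\varepsilon w^s.\qquad\square$$

Theorem A.4 now completes Fact 4. The set $\mathcal K$ may consist entirely of symmetric noise matrices.

### A.5 Fact 5

Write $|A|$ for the sum of the absolute values of the entries of a matrix. We use $\|A\|\le|A|$, $|AB|\le\|A\||B|$ and $|\operatorname{tr}(AB)|\le\|A\||B|$.

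Let $(\widehat M_f)_{ik}=\widehat{\mathbb P}(\widetilde Y=i,f=k)$ and $m_k=\widehat{\mathbb P}(h=k)$. For a matrix $A$, let $\Phi(A)$ have off-diagonal entries $A_{ik}/m_k$ and columns summing to zero. Define
$$H_f=\operatorname{diag}(m)\,\widehat M_h^{-1}(\widehat M_f-\widehat M_h),\qquad\mathcal F=\{f\in\mathcal Q:\operatorname{tr}H_f\ge-|H_f|/4\},$$
$$K_{ik}=\max_{f\in\mathcal F}(-H_f)_{ik},\qquad\operatorname{score}(f)=\operatorname{tr}\big((I+\Phi(K))H_f\big).$$
The rule returns a member of $\mathcal F$ with the largest score, or $h$ if $\widehat M_h$ is singular.

**Theorem A.8.** *Let $T$ be constant and satisfy (A1) and (A2). Let $\pi=\min_y\mathbb P(Y=y)>0$ and suppose $\kappa R_*\le\pi/100$. For $n\ge n_0(c,N,\beta,\gamma,\pi,\alpha,\zeta)$, with probability at least $1-\alpha$, this rule has regret at most*
$$\frac{R_*^2}{2\pi}+\frac{C\kappa^3R_*^3}{\pi^2}+\zeta,$$
*where $C$ is an absolute constant.*

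*Proof.* Let $(C_f)_{yk}=\mathbb P(Y=y,f=k)$. We work on the event of probability $1-\alpha$ given by Hoeffding's inequality for the entries of all the $\widehat M_f$. There $T^{-1}\widehat M_f=C_f+o(1)$. Here and below, $o(1)$ tends to zero as $n\to\infty$ at a rate depending only on the listed parameters, and $O(\cdot)$ hides absolute constants.

Put $\rho=R(h)\le\kappa R_*+o(1)$, $\theta=\rho/\pi$ and $D_f=C_f-C_h$. Then
$$\operatorname{tr}D_f=\rho-R(f),\qquad|D_f|\le2(R(f)+\rho),\qquad m_{\min}\ge\pi-\rho-o(1).$$

**The noise cancels.** Let $Q=T^{-1}\widehat M_h\operatorname{diag}(m)^{-1}$. Its columns sum to one, so $Q=I+\Phi(C_h)+o(1)$. For large $n$,
$$|Q-I|\le\frac{2\rho}{\pi-\rho}+o(1)\le\frac1{16}.$$
Thus $Q$ and $\widehat M_h$ are invertible, and
$$\|Q^{-1}\|\le\tfrac{16}{15},\qquad|Q^{-1}-I|=O(\theta)+o(1),\qquad QH_f=D_f+o(1).$$

**The shortlist.** We have $|\operatorname{tr}(QH_f)-\operatorname{tr}H_f|\le|H_f|/16$. If $f\notin\mathcal F$, this gives $R(f)\ge\rho-o(1)$. Since $h\in\mathcal F$, the best member $g$ of $\mathcal F$ has $R(g)=R_*+o(1)$. If $f\in\mathcal F$, then
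$$R(f)-\rho\le\tfrac5{16}|H_f|+o(1)\le\tfrac23\big(R(f)+\rho\big)+o(1).$$
Hence $R(f)\le5\rho+o(1)$, and both $|D_f|$ and $|H_f|$ are $O(\rho)+o(1)$.

**The shared errors.** Let $C^\circ$ be the entrywise minimum of $C_f$ over $\mathcal F$, and let $u\le\rho$ be the sum of its off-diagonal entries. Then $\max_{f\in\mathcal F}(-D_f)_{ik}=(C_h-C^\circ)_{ik}$. Uniformly over $\mathcal F$,
$$|(H_f-D_f)_{ik}|\le O(\rho)\max_j|(Q^{-1}-I)_{ij}|+o(1).$$
Taking maxima over $f$ and summing over $i$ gives $\|K-(C_h-C^\circ)\|=O(\theta\rho)+o(1)$. By linearity of $\Phi$,
$$\|Q-I-\Phi(K)-\Phi(C^\circ)\|=O(\theta^2)+o(1).$$
We also have $\|\Phi(C^\circ)\|=O(\theta)$ and $|H_f-D_f|=O(\theta\rho)+o(1)$. Expanding $\operatorname{tr}(QH_f)$ therefore gives, for $f\in\mathcal F$,
$$\rho-R(f)=\operatorname{score}(f)+\operatorname{tr}\big(\Phi(C^\circ)D_f\big)+O(\theta^2\rho)+o(1).\tag{9}$$

**The remaining bias.** For $y\ne k$, put $W_{yk}=\Phi(C^\circ)_{ky}-\Phi(C^\circ)_{yy}$. This lies in $[0,2u/m_{\min}]$. The row sums of $C_f$ do not depend on $f$, so
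$$\operatorname{tr}\big(\Phi(C^\circ)D_f\big)=\text{const}+\sum_{y\ne k}(C_f-C^\circ)_{yk}W_{yk}.$$
The sum is nonnegative for every $f\in\mathcal F$. For $f=g$ it is at most
$$\frac{2u(R(g)-u)}{m_{\min}}\le\frac{R(g)^2}{2m_{\min}}\le\frac{R_*^2}{2\pi}+O(\theta^2\rho)+o(1).$$
The selected classifier scores at least as highly as $g$. Subtracting their two instances of (9) proves the theorem. $\square$

**Theorem A.9.** *Fix $c\ge2$, $0<\pi^\circ\le1/c$, and an invertible transition matrix $T^\circ$ with positive entries satisfying (A1). If $c=2$, take $\pi^\circ=1/2$. For all small $t>0$, every $n$, every $\zeta>0$ and every rule, there is a separable instance with uniform noise within $O(t)$ of $T^\circ$, with $\pi=(1-t)\pi^\circ$ and $R_*=2t\pi$, on which the regret is at least $R_*^2/(2\pi-R_*)$ with probability at least $1/2-\zeta$.*

*Proof.* Let $X^\circ=(Y^\circ,W)$, with $W$ independent and uniform on $[0,1]$. Let $Y^\circ$ take each of the values $1,2$ with probability $\pi^\circ$, and every other value with probability at least $\pi^\circ$.

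For $j\in\{1,2\}$, put $A_j=I+t(e_{3-j}-e_j)e_j^\top$. World $j$ has label law $A_je_{Y^\circ}$ and noise $T^\circ A_j^{-1}$. For small $t$ this is an invertible transition matrix with positive gaps in (A1). Both worlds have noisy law $T^\circ e_{Y^\circ}$.

Let $f_j$ predict $3-j$ when $Y^\circ=j$ and $W\le t$, and $Y^\circ$ otherwise. In World $j$,
$$R(f_j)=2t(1-t)\pi^\circ,\qquad R(f_{3-j})=2t\pi^\circ,\qquad\pi=(1-t)\pi^\circ.$$
The gap is $2t^2\pi^\circ=R_*^2/(2\pi-R_*)$. Apply Lemma A.3. $\square$

### A.6 Discussion

**NES has linear regret.** Take separable data and uniform noise attaining the gaps $\gamma<\Gamma$. Let $f$ err on a small mass $r$, always on a pair of classes with gap $\Gamma$. Let $g$ err on mass slightly below $\kappa r$, always on a pair with gap $\gamma$. Then $R^\eta(g)<R^\eta(f)$, so NES has large-sample regret arbitrarily close to $(\kappa-1)R_*$.

The next two examples satisfy the hypotheses of (1) once Lemma A.3 has made them separable. In each, every rule has regret $(\kappa-1)R_*$ with probability nearly $1/2$ in one of the two worlds.

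**Invertibility is needed.** Let $T$ be the circulant matrix with first column $(\frac12,\frac14,0,\frac14)$, so that $\kappa=2$. It maps $(e_1+e_3)/2$ and $(e_2+e_4)/2$ to the same vector. Use these as the two label laws on a region of mass $2r$ where $f=1$ and $g=2$. Let both classifiers be correct elsewhere. Their risks are $(r,2r)$ in one world and $(2r,r)$ in the other.

**Small risk is needed.** Fix $0<\eta<1/2$, and put $\kappa=(1-\eta)/(1-2\eta)$ and $t=1/(\kappa+1)$. Take three classes and three regions of mass $\pi\le1/6$, both indexed modulo $3$. On region $k$, let $f=k$ and $g=k+1$.

In the first world, the label on region $k$ is $k$ with probability $1-t$ and $k+1$ otherwise. The noise sends $y$ to $y+1$ with probability $\eta$. In the second world, the two label probabilities are exchanged and the noise sends $y$ to $y-1$. Both worlds give the noisy law
$$\big((1-t)(1-\eta),\ (1-t)(1-\eta),\ t\eta\big)$$
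on $(k,k+1,k+2)$. Share the remaining mass equally among three further classes, with the same circular noise of rate $\eta$ in both worlds, and let both classifiers be correct there. Then $R_*=3\pi/(\kappa+1)$ and the other classifier has risk $\kappa R_*$. So a guarantee better than $(\kappa-1)R_*$ can already fail when $R_*$ is of order $\pi/\kappa$.
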